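\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\Wm}{W_{\max}}

\title{GI--Neyman: Bayes-Optimal Adaptive Stratified Estimation\\
with One Extra Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

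\begin{document}
\maketitle

\begin{abstract}
When within-stratum variances are known, a single greedy rule gives the best
stratified sample of every size. When they must be learned while sampling, the
best design solves a dynamic program that depends on the budget and whose
dimension grows with the number of strata. We show that this program can be
avoided at the price of one observation. In the normal--inverse-$\chi^2$ model
behind the TS--Neyman rule of \citet{MPK}, a Gittins-index rule using $n+1$
observations has Bayes risk no larger than that of the best design and estimator
using $n$. The rule does not know the budget, and the guarantee holds for every
$n$, every number $H$ of strata, all stratum sizes and all pilot outcomes. It
requires only that the pilot size and prior degrees of freedom exceed explicit
constants. No budget-free rule can dispense with the extra observation, and
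TS--Neyman and posterior-mean greedy allocation can need order $H$ extra
observations. For losses in $[0,1]$ and arbitrary independent priors, the same
index construction is within $\Wm/n$ of the optimal risk, where $\Wm$ is the
largest stratum weight, and this order is sharp. For Beta--Bernoulli and
Dirichlet-process priors the gap is $O(\Wm^{2/3}n^{-4/3})$.
\end{abstract}

\section{Introduction}

Evaluating a model often means estimating its average loss on a pool of inputs
whose labels must be bought one at a time. The pool comes divided into classes,
domains or confidence bins, and the evaluator chooses the stratum of each new
label. The same problem arises in surveys and in stratified Monte Carlo.

With known variances $\sigma_h^2$ the problem is solved. The allocation of
\citet{Neyman} samples in proportion to $N_h\sigma_h$, where $N_h$ is the size of
stratum $h$. Its integer version gives the next observation to the stratum with the
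largest marginal gain $N_h^2\sigma_h^2/\{n_h(n_h+1)\}$, where $n_h$ is the current
count. This rule is exactly optimal at every budget \citep{Kadane,Wright}.

\citet{MPK} take this every-budget optimality as their starting point for unknown
variances. Their TS--Neyman rule replaces $\sigma_h^2$ by a posterior draw, and
they prove that it is first-order optimal as the budget grows with $H$ fixed. This
leaves open how much of the exact property survives. The natural benchmark at a
finite budget is the smallest Bayes risk $R^\star(n)$ attainable with $n$
observations. It is the value of a dynamic program over the joint posterior of all
$H$ strata.

We show that the exact property survives up to one observation. The rule that
achieves this, GI--Neyman, ranks strata by the Gittins index of their variance
reductions. In the model of \citet{MPK} it replaces $\sigma_h^2$ by its posterior
mean and multiplies the marginal gain by a precomputed number. Its Bayes risk
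$R(n)$ satisfies
\begin{equation}\label{eq:headline}
R(n+1)\le R^\star(n)\le R(n)\qquad\text{for every $n$ and every $H$.}
\end{equation}
A pilot of 25 units per stratum suffices for \eqref{eq:headline} whatever the
hyperparameters. A pilot of five suffices when the prior has five degrees of
freedom, and a pilot of two when it has eight.

\paragraph{Related work.}
\citet{Kelley} described the optimal sequential design for two normal populations,
and \citet{HS} computed it for two Bernoulli populations. Most recent work instead
bounds regret against an oracle that knows the variances \citep{CMA,Yu,Dai}. The
index we use is due to \citet{Gittins}, and our lower bound on $R^\star$ is the
prevailing-charge argument of \citet{Weber}. What is new is the control, at a fixed
budget and uniformly in $H$, of the remainder that this argument leaves.
Section~\ref{sec:related} gives details.

\paragraph{Contributions.}
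\begin{itemize}
\item \textbf{One extra observation.} We prove \eqref{eq:headline} for sampling
without replacement from a finite population (Theorem~\ref{thm:normal}). For fixed
$H$, the gap $R(n)-R^\star(n)$ is $O(n^{-3})$ (Corollary~\ref{cor:third}).
\item \textbf{Bounded and binary losses.} We bound the gap for arbitrary
independent priors (Theorem~\ref{thm:bounded}), and more sharply for Beta and
Dirichlet-process priors (Theorem~\ref{thm:dirichlet}). For equal strata both
bounds decrease with $H$.
\item \textbf{Lower bounds.} The extra observation is necessary, posterior sampling
and greedy allocation can need order $H$ of them, and the bound for arbitrary
priors has the right order (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:alg} defines the
rule. Sections~\ref{sec:theory} and~\ref{sec:lower} state the upper and lower
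bounds. All proofs are in Appendix~\ref{app:proofs}.

\section{Basic Setup}\label{sec:setup}

A pool of $N$ units is divided into $H$ strata of sizes $N_h$ and weights
$W_h=N_h/N$. Write $\Wm=\max_hW_h$. Stratum $h$ has labels $Y_{h1},\dots,Y_{hN_h}$
with average $\bar Y_h$. The target is $\bar Y=\sum_hW_h\bar Y_h$, and the loss is
squared error.

A pilot of $m_0$ units has been observed in each stratum, where
$0\le m_0<\min_hN_h$. All probabilities are conditional on the pilot. The budget
$n$ counts the later observations, so $n\le N_0:=N-Hm_0$. The following assumption
is in force throughout.

\begin{assumption}[Independent exchangeable strata]\label{ass:basic}
Given the pilot, the strata are independent, and the unseen labels of each stratum
are exchangeable and square integrable.
\end{assumption}

A \emph{design} chooses at step $t+1$ a stratum $A_{t+1}$ that is not exhausted,
using the history $\G_t$ and possibly independent randomization. It then observes a
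random unseen unit of that stratum. By exchangeability we may take labels to be
revealed in the order of their indices. Let $n_h(t)$ be the count in stratum $h$
after $t$ steps, including the pilot. With $\F_{h,k}=\sigma(Y_{h1},\dots,Y_{hk})$,
define the posterior variance and the one-step gain
\[
\rho_h(k)=\Var(W_h\bar Y_h\mid\F_{h,k}),\qquad
\Delta_h(k)=\rho_h(k)-\E[\rho_h(k+1)\mid\F_{h,k}]\ge0 .
\]

The design probabilities cancel from Bayes' formula. Given $\G_t$, the strata are
therefore still independent, each with the posterior determined by its own labels.
The best estimator is the posterior mean, and its risk after $n$ steps is
\begin{equation}\label{eq:risk}
\E\sum_h\rho_h(n_h(n))
=\rho_0-\E\sum_{t<n}\Delta_{A_{t+1}}\bigl(n_{A_{t+1}}(t)\bigr),
\qquad \rho_0:=\sum_h\rho_h(m_0).
\end{equation}
Let $R^\star(n)$ be the infimum of \eqref{eq:risk} over all designs, including those
tailored to $n$. Risks at budgets above $N_0$ are defined to be zero.

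\begin{assumption}[Normal model]\label{ass:normal}
Independently across strata, the labels are iid $\mathcal N(\mu_h,\sigma_h^2)$, with
a flat prior on $\mu_h$ and $\sigma_h^2\sim\text{Inv-}\chi^2(\nu_0,s_0^2)$. The case
$\nu_0=0$ means the prior density $1/\sigma_h^2$. We assume $m_0\ge2$,
$d:=\nu_0+m_0\ge7$ and $Q_h(m_0)>0$, where $Q_h(k)$ is $\nu_0s_0^2$ plus the centered
sum of squares of the first $k$ labels of stratum $h$.
\end{assumption}

This is the model used by TS--Neyman. Put $r_k=\nu_0+k-3$. The posterior mean of
$\sigma_h^2$ is the martingale $v_h(k)=Q_h(k)/r_k$, and
\begin{equation}\label{eq:normal}
\rho_h(k)=W_h^2v_h(k)\Bigl(\frac1k-\frac1{N_h}\Bigr),\qquad
\Delta_h(k)=\frac{W_h^2v_h(k)}{k(k+1)} .
\end{equation}
The posterior mean of $\bar Y$ is the usual stratified mean. Its risk is
$\E\sum_hW_h^2\sigma_h^2(1/n_h-1/N_h)$, the expectation of the classical stratified
variance.

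\section{Proposed Algorithm}\label{sec:alg}

An observation reduces the risk and also shows whether further observations in the
same stratum are worth taking. The gain $\Delta_h$ measures only the first effect.
The index below accounts for both.

\subsection{A Gittins index for adaptive Neyman allocation}

Suppose that stratum $h$ is sampled alone at a price $\lambda\ge0$ per observation.
The best expected net gain from count $k$ is
\begin{equation}\label{eq:U}
U_h(k,\lambda)=\sup_{k\le\tau\le N_h}
\E\Bigl[\,\sum_{l=k}^{\tau-1}\{\Delta_h(l)-\lambda\}\Bigm|\F_{h,k}\Bigr],
\end{equation}
where $\tau$ is a stopping time. Thus $U_h(N_h,\lambda)=0$, and for $k<N_h$,
\begin{equation}\label{eq:J}
U_h(k,\lambda)=\max\{0,J_h(k,\lambda)\},\qquad
J_h(k,\lambda)=\Delta_h(k)-\lambda+\E[U_h(k+1,\lambda)\mid\F_{h,k}] .
\end{equation}
We use regular conditional laws, so these functions are continuous in $\lambda$.
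The function $J_h(k,\cdot)$ decreases strictly to $-\infty$ and is nonnegative at
$\Delta_h(k)$. Its unique zero is the \emph{index} $\gamma_h(k)\ge\Delta_h(k)$. Set
$\gamma_h(N_h)=0$. Then $U_h(k,\lambda)=0$ whenever $\lambda\ge\gamma_h(k)$.

\begin{algorithm}[ht]
\caption{GI--Neyman}\label{alg:gi}
\begin{algorithmic}[1]
\Require Stratum sizes, priors and pilot data.
\For{$t=0,1,\dots$ until sampling is stopped}
\State Among strata with $n_h(t)<N_h$, choose $A_{t+1}$ maximizing
$\gamma_h(n_h(t))$. Break ties arbitrarily.
\State Observe one unit of stratum $A_{t+1}$ and recompute its index.
\EndFor
\State \Return The posterior mean of $\bar Y$.
\end{algorithmic}
\end{algorithm}

We write $R(n)$ for the risk of Algorithm~\ref{alg:gi} after $n$ steps.

\begin{remark}[Computation and apportionment]
In the normal model, $Z_k=\Delta_h(k+1)/\Delta_h(k)$ is independent of $\F_{h,k}$ and
is distributed as $kr_k/\{(k+2)(r_k+1)B\}$ with $B\sim\mathrm{Beta}(r_k/2+1,1/2)$.
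Hence $U_h(k,\lambda)=\lambda\psi_k(\Delta_h(k)/\lambda)$, where $\psi_{N_h}=0$ and
\[
\psi_k(x)=\max\{0,\;x-1+\E\psi_{k+1}(xZ_k)\}.
\]
If $1/c_{h,k}$ is the zero of the second argument of the maximum, then
\begin{equation}\label{eq:divisor}
\gamma_h(k)=c_{h,k}\,\frac{W_h^2v_h(k)}{k(k+1)} .
\end{equation}
The multipliers depend only on $(\nu_0,k,N_h)$. They can be tabulated in advance by
this one-dimensional recursion, after which a step costs $O(\log H)$ with a priority
queue. Thus GI--Neyman is the divisor method of \citet{Huntington} with
posterior-mean weights and adjusted divisors. We show in \eqref{eq:mult} that
$1\le c_{h,k}\le1+O(1/k)$.
\end{remark}

\subsection{Relation to prior work}\label{sec:related}

\textbf{Bayesian sequential allocation.}
For two normal populations with conjugate priors, \citet{Kelley} showed that the
optimal design compares the ratio of posterior variances with thresholds that depend
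on the remaining budget. \citet{WH} proved second-order asymptotic optimality of a
simple procedure in a related two-population problem. \citet{HS} compared dynamic
programming with simpler rules for two Bernoulli populations, and \citet{Zacks}
studied one- and two-phase Bayesian stratified designs. We know of no earlier
guarantee within a bounded number of observations of the optimum that is uniform in
the budget and the number of strata.

\textbf{Regret against the Neyman oracle.}
\citet{CMA}, \citet{Yu} and \citet{Dai} give finite-sample comparisons with an oracle
allocation, and \citet{MPK} give an asymptotic one. Such comparisons include the
unavoidable cost of learning the variances. For $H$ equal strata, its minimax order
in the variance proxy is $H^{1/3}n^{-4/3}$ up to a logarithmic factor \citep{CM}.
Our benchmark also pays for learning, so our bounds measure only avoidable loss.
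This distinction matters when there are few observations per stratum. In that
regime, \citet{Hu} report that TS--Neyman can fail to improve on uniform sampling in
language-model evaluation.

\textbf{Gittins indices.}
Index rules are exactly optimal under geometric discounting \citep{Gittins} and for
certain undiscounted stopping problems \citep{DTW}; see \citet{ST} for a survey. The
running minimum of the index appears in \citet{Mandelbaum} and \citet{Weber}.
Proposition~\ref{prop:cert} is Weber's argument with its remainder retained. Under a
hard budget, index rules are generally not optimal. Known guarantees include
constant-factor approximations \citep{GKN} and Lagrangian bounds that become tight
in relative terms with many arms \citep{BS}. Our additive bounds use properties
specific to posterior variances.

\section{Theoretical Properties}\label{sec:theory}

Let $\ug_h(k)=\min_{m_0\le l\le k}\gamma_h(l)$ be the running minimum of the index.
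Arrange the $N_0$ random numbers $\{\ug_h(k):1\le h\le H,\ m_0\le k<N_h\}$ in
decreasing order as $\lambda_0\ge\lambda_1\ge\cdots$, put $\lambda_{N_0}=0$, and
define
\begin{equation}\label{eq:L}
L(n)=\rho_0-\E\sum_{t<n}\lambda_t .
\end{equation}
The first result extends to unknown variances the fact that an optimal allocation
collects the largest marginal gains.

\begin{proposition}[A lower bound and its remainder]\label{prop:cert}
For $0\le n\le N_0$,
\[
0\le L(n)\le R^\star(n)\le R(n)=L(n)+\E D_n .
\]
Here $D_{N_0}=0$, and otherwise $D_n=U_h(n_h(n),\lambda_n)$ for the single stratum
$h=A_{n+1}$ that GI--Neyman would sample next.
\end{proposition}

GI--Neyman samples in runs. It stays in one stratum for as long as that stratum's
index exceeds its value at the start of the run. The remainder $D_n$ is the net gain
forgone because the budget interrupts the last run. Our main theorem shows that this
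is worth at most one observation. Throughout, $C$ denotes an absolute constant whose
value may change.

\begin{theorem}[One extra observation]\label{thm:normal}
Under Assumption~\ref{ass:normal} there is $\theta\le C/d$, depending only on
$(\nu_0,m_0)$, such that for all $H$, stratum sizes, pilot data and budgets,
\[
\E D_n\le\theta\,\E\lambda_n
\qquad\text{and}\qquad
R(n+\lceil\theta\rceil)\le L(n)\le R^\star(n).
\]
One may take $\theta\le7/(d-3)$ if $\nu_0\ge4$ and $d\ge10$, and $\theta\le18/(d-3)$
if $d\ge25$. In either case,
\[
R(n+1)\le R^\star(n)\qquad\text{for every }n .
\]
\end{theorem}

The proof has three steps. We first split $D_n$ according to the time at which the
last run began. We then bound the value of a run that has already lasted $j$ steps by
an explicit Beta tail. Finally, because sums of squares cannot decrease, $\lambda_t$
cannot fall quickly over those $j$ steps. None of these steps involves a sum over
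strata.

The gap is a vanishing fraction of an observation at large budgets, where one
observation is worth order $n^{-2}$.

\begin{corollary}[Large budgets]\label{cor:third}
Under Assumption~\ref{ass:normal}, $R(n)-R^\star(n)\le Kn^{-3}$ for all $n\ge1$. The
constant $K$ depends on $H$, the weights, the prior and the pilot, but not on $n$ or
$N$.
\end{corollary}

If the normal model is wrong, GI--Neyman keeps the asymptotic guarantees of
TS--Neyman.

\begin{corollary}[Misspecification]\label{cor:freq}
Fix $H$ and the weights, and let $\nu_0s_0^2>0$, $m_0\ge2$ and $d\ge7$. Suppose that
the strata produce independent infinite iid streams with means $\mu_h$ and variances
$\sigma_h^2\in(0,\infty)$. Run \eqref{eq:divisor} with the multipliers
$\lim_{N_h\to\infty}c_{h,k}$. Then $n_h(t)/t\to W_h\sigma_h/\sum_gW_g\sigma_g$ almost
surely, and the stratified mean $\widehat\mu_t$ satisfies
\[
\sqrt t\,\Bigl(\widehat\mu_t-\sum_hW_h\mu_h\Bigr)\rightsquigarrow
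\mathcal N\Bigl(0,\Bigl(\sum_hW_h\sigma_h\Bigr)^2\Bigr).
\]
\end{corollary}

For bounded losses the index can be computed from a prior suited to them. The next
result needs no conjugacy or smoothness, and no pilot.

\begin{theorem}[Arbitrary priors]\label{thm:bounded}
If the labels lie in $[0,1]$, then $R(n)-R^\star(n)\le\Wm/n$ for every $n\ge1$.
\end{theorem}

A stratum with a large posterior variance must have a large one-step gain. A large
remainder is therefore reduced quickly, and the proof turns this into a recursion for
$\E D_n$.

\begin{theorem}[Binary and Dirichlet-process models]\label{thm:dirichlet}
Let the labels of stratum $h$ be iid from a distribution on $[0,1]$ with a
Dirichlet-process prior. Suppose that its base measure has mass $M_h\le N_h$ and,
once normalized, variance at least $1/(4M_h)$. Then, for every $n\ge1$,
\[
R(n)-R^\star(n)\le C\,\Wm^{2/3}n^{-4/3}.
\]
This covers binary labels with $\mathrm{Beta}(a_h,b_h)$ priors whenever
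$a_h,b_h\ge1/2$ and $a_h+b_h\le N_h$.
\end{theorem}

The constant is uniform over these priors, so errors may be arbitrarily rare. A
single rare error can start a long run, and the proof controls such runs with an
exponential Lyapunov function on each dyadic scale. For equal strata the bound is
$CH^{-2/3}n^{-4/3}$. This is smaller by a factor of order $H$ than the minimax cost of
learning quoted in Section~\ref{sec:related}.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In parts (a)--(c), consider the normal model with $(\nu_0,m_0)$ satisfying either
explicit condition of Theorem~\ref{thm:normal}.
\begin{enumerate}
\item[(a)] There is an instance with two strata in which no design is optimal at both
budgets $1$ and $2$.
\item[(b)] Let $H$ be a multiple of four and $n=H/2+1$. For any common stratum size,
there are pilot data for which TS--Neyman needs at least $n-1+H/(100d)$ observations
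to reach risk $R(n)$.
\item[(c)] For the same $H$ and $n$, there is an instance in which the greedy rule
maximizing $\Delta_h$ needs at least $n-1+cH$ observations to reach risk $R(n)$. Here
$c>0$ depends only on $(\nu_0,m_0)$.
\item[(d)] For all integers $H\ge2$ and $k\ge1$, there are $H$ equal strata with
labels in $[0,1]$ such that every design has risk at least $R^\star(n)+\Wm/(1200n)$ at
one of the budgets $n=(2H-3)k$ and $n=(2H-2)k$.
\end{enumerate}
\end{theorem}

By (a), one is the smallest possible number of extra observations for a budget-free
rule. By (b) and (c), neither posterior draws nor posterior means can replace the
index in Theorem~\ref{thm:normal}. By (d), Theorem~\ref{thm:bounded} is sharp up to a
constant among budget-free rules.

\section{Limitations and broader impact}

The finite-sample guarantees concern Bayes risk under priors that are independent
across strata. They do not cover hierarchical priors, and they do not assert design
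unbiasedness or optimality for each fixed population. The one-observation bound is
proved only for the normal model, and its thresholds on $(\nu_0,m_0)$ are sufficient
conditions that we have not optimized. We do not prove that the rate in
Theorem~\ref{thm:dirichlet} is sharp. Indices are treated as exact, and for general
priors even the single-stratum recursion may be expensive. We report no experiments.

In practice, Proposition~\ref{prop:cert} lets an evaluator bound the distance to the
optimal design by simulating GI--Neyman alone. The objective is one overall mean, so
subgroup reporting still calls for minimum sample sizes, which the pilot can supply.

\begin{thebibliography}{99}\small
\bibitem[Brown and Smith(2020)]{BS}
D.~B. Brown and J.~E. Smith. Index policies and performance bounds for dynamic
selection problems. \emph{Management Science}, 66:3029--3050, 2020.

\bibitem[Carpentier and Munos(2012)]{CM}
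A.~Carpentier and R.~Munos. Minimax number of strata for online stratified sampling
given noisy samples. arXiv:1205.4095, 2012.

\bibitem[Carpentier et~al.(2015)]{CMA}
A.~Carpentier, R.~Munos, and A.~Antos. Adaptive strategy for stratified Monte Carlo
sampling. \emph{Journal of Machine Learning Research}, 16:2231--2271, 2015.

\bibitem[Dai et~al.(2023)]{Dai}
J.~Dai, P.~Gradu, and C.~Harshaw. CLIP-OGD: An experimental design for adaptive
Neyman allocation in sequential experiments. In \emph{NeurIPS}, 2023.

\bibitem[Dumitriu et~al.(2003)]{DTW}
I.~Dumitriu, P.~Tetali, and P.~Winkler. On playing golf with two balls.
\emph{SIAM Journal on Discrete Mathematics}, 16:604--615, 2003.

\bibitem[Gittins(1979)]{Gittins}
J.~C. Gittins. Bandit processes and dynamic allocation indices.
\emph{Journal of the Royal Statistical Society B}, 41:148--177, 1979.

\bibitem[Goel et~al.(2009)]{GKN}
A.~Goel, S.~Khanna, and B.~Null. The ratio index for budgeted learning, with
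applications. In \emph{SODA}, 2009. arXiv:0810.0558.

\bibitem[Hardwick and Stout(1996)]{HS}
J.~P. Hardwick and Q.~F. Stout. Optimal allocation for estimating the mean of a
bivariate polynomial. \emph{Sequential Analysis}, 15:71--90, 1996.

\bibitem[Hu et~al.(2026)]{Hu}
H.~Hu, X.~Xu, J.~Hao, and J.~Li. Variance reduction in LLM evaluation via unbiased
adaptive allocation. arXiv:2612.43785, 2026.

\bibitem[Huntington(1928)]{Huntington}
E.~V. Huntington. The apportionment of representatives in Congress.
\emph{Transactions of the American Mathematical Society}, 30:85--110, 1928.

\bibitem[Kadane(2005)]{Kadane}
J.~B. Kadane. Optimal dynamic sample allocation among strata.
\emph{Journal of Official Statistics}, 21:531--541, 2005.

\bibitem[Kelley(1977)]{Kelley}
T.~A. Kelley. Sequential Bayes estimation of the difference between means.
\emph{Annals of Statistics}, 5:379--384, 1977.

\bibitem[Mandelbaum(1986)]{Mandelbaum}
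A.~Mandelbaum. Discrete multi-armed bandits and multi-parameter processes.
\emph{Probability Theory and Related Fields}, 71:129--147, 1986.

\bibitem[Morikawa et~al.(2026)]{MPK}
K.~Morikawa, M.~M. Pervin, and J.~K. Kim. TS--Neyman: Posterior sampling for adaptive
stratified estimation. arXiv:2606.08418, 2026.

\bibitem[Neyman(1934)]{Neyman}
J.~Neyman. On the two different aspects of the representative method.
\emph{Journal of the Royal Statistical Society}, 97:558--625, 1934.

\bibitem[Scully and Terenin(2025)]{ST}
Z.~Scully and A.~Terenin. The Gittins index: A design principle for decision-making
under uncertainty. arXiv:2506.10872, 2025.

\bibitem[Shamir(1979)]{Shamir}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22:612--613, 1979.

\bibitem[Weber(1992)]{Weber}
R.~Weber. On the Gittins index for multiarmed bandits.
\emph{Annals of Applied Probability}, 2:1024--1033, 1992.

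\bibitem[Woodroofe and Hardwick(1990)]{WH}
M.~Woodroofe and J.~Hardwick. Sequential allocation for an estimation problem with
ethical costs. \emph{Annals of Statistics}, 18:1358--1377, 1990.

\bibitem[Wright(2017)]{Wright}
T.~Wright. Exact optimal sample allocation: More efficient than Neyman.
\emph{Statistics \& Probability Letters}, 129:50--57, 2017.

\bibitem[Yu et~al.(2019)]{Yu}
T.~Yu, X.~Zhai, and S.~Sra. Near optimal stratified sampling. arXiv:1906.11289, 2019.

\bibitem[Zacks(1970)]{Zacks}
S.~Zacks. Bayesian design of single and double stratified sampling for estimating
proportion in finite population. \emph{Technometrics}, 12:119--130, 1970.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

All designs are run on the same array of labels. Quantities such as $\gamma_h(k)$ and
$U_h(k,\lambda)$ are functions of this array, so they are defined whether or not a
design reaches count $k$.

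\subsection{Runs of the index rule}

Call $t$ a \emph{renewal time} of GI--Neyman if $\gamma_h(n_h(t))=\ug_h(n_h(t))$ for
every $h$. A \emph{run} consists of the steps between consecutive renewal times. Put
$\Gamma_t=\max_h\gamma_h(n_h(t))$.

\begin{lemma}[Run structure]\label{lem:runs}
Under GI--Neyman, let $t<N_0$ and $h=A_{t+1}$. Then
\[
\ug_h(n_h(t))=\lambda_t=\min_{s\le t}\Gamma_s,\qquad
\gamma_g(n_g(t))=\ug_g(n_g(t))\le\lambda_t\quad(g\ne h).
\]
Each run samples a single stratum. During a run, $\lambda_t$ equals the index of that
stratum at the start of the run.
\end{lemma}

\begin{proof}
We first prove the claims with $\lambda_t$ replaced by
$\lambda'_t=\min_{s\le t}\Gamma_s$. They hold at the renewal time $0$. Suppose they
hold at $t$, and consider the new index of $h$. If it exceeds $\lambda'_t$, then $h$ is
not exhausted and is the unique maximizer, and neither its running minimum nor
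$\lambda'$ changes. Otherwise $t+1$ is a renewal time and
$\lambda'_{t+1}=\Gamma_{t+1}$. In both cases the claims hold at $t+1$.

The rule therefore always takes the largest of the current values $\ug_g(n_g(t))$.
Each sequence $\ug_g(\cdot)$ is nonincreasing, so the rule lists the union of these
sequences in decreasing order. Hence $\lambda'_t=\lambda_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}

Put $D_h(k)=U_h(k,\ug_h(k))\ge0$. For $k<N_h$ we have $U_h(k+1,\ug_h(k))=D_h(k+1)$.
Indeed, either $\ug_h(k+1)=\ug_h(k)$, or $\gamma_h(k+1)<\ug_h(k)$ and both sides
vanish. Since $\ug_h(k)\le\gamma_h(k)$, equation \eqref{eq:J} gives
\[
D_h(k)=\Delta_h(k)-\ug_h(k)+\E[D_h(k+1)\mid\F_{h,k}] .
\]
Substitute this expression for $\Delta_h(k)$ in \eqref{eq:risk} and use $D_h(m_0)=0$.
The sum telescopes, so the risk of any design equals
\begin{equation}\label{eq:identity}
\rho_0-\E\sum_h\sum_{k=m_0}^{n_h(n)-1}\ug_h(k)+\E\sum_hD_h(n_h(n)).
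\end{equation}
The double sum has $n$ terms and is at most $\sum_{t<n}\lambda_t$. Thus
$R^\star(n)\ge L(n)$. For GI--Neyman, Lemma~\ref{lem:runs} shows that the double sum
equals $\sum_{t<n}\lambda_t$ and that only $h=A_{n+1}$ contributes to the last sum.
Finally, $L$ is nonincreasing and $L(N_0)=R(N_0)=0$. \qed

\subsection{A tail bound in the normal model}

Given $\F_{h,k}$, the variable $Q_h(k)/\sigma_h^2$ is $\chi^2_{r_k+2}$. Given also
$\sigma_h^2$, the later increments of $Q_h$ are independent and distributed as
$\sigma_h^2\chi_1^2$. Hence $Q_h(k)/Q_h(k+i)$ is $\mathrm{Beta}(r_k/2+1,i/2)$ and
independent of $\F_{h,k}$. For $i\ge1$ define
\[
a_{k,i}=\frac{(k+i)(k+i+1)}{k(k+1)},\qquad
\beta_{k,i}=\E\Bigl(\frac{r_k}{(r_k+i)B}-a_{k,i}\Bigr)_+,\quad
B\sim\mathrm{Beta}\Bigl(\frac{r_k}2+1,\frac i2\Bigr).
\]
For $k+i<N_h$, equation \eqref{eq:normal} and the monotonicity of $Q_h$ give
\begin{equation}\label{eq:gains}
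\E[(\Delta_h(k+i)-\Delta_h(k))_+\mid\F_{h,k}]
=\frac{\Delta_h(k)\beta_{k,i}}{a_{k,i}},\qquad
\Delta_h(k+i)\ge\frac{\Delta_h(k)}{(1+i/r_k)\,a_{k,i}} .
\end{equation}

\begin{lemma}[Beta tails]\label{lem:beta}
If $d\ge7$, then $\beta_{k,i}\le C/(r_ki^4)$ for all $k\ge m_0$ and $i\ge1$. Moreover,
\begin{equation}\label{eq:theta}
\theta:=\sum_{i\ge1}i\Bigl(1+\frac{i+1}{2(d-3)}\Bigr)\sup_{k\ge m_0}\beta_{k,i}
\end{equation}
satisfies the three bounds on $\theta$ stated in Theorem~\ref{thm:normal}.
\end{lemma}

\begin{proof}
\emph{Step 1: an explicit bound.}
Write $r=r_k\ge d-3$, and choose $\kappa\in(0,1]$ with $r\ge\kappa(k+1/2)$. Since
$k+1/2\le r+7/2$, we may take $\kappa=2/5$ always and $\kappa=4/5$ if $d\ge25$. We may
take $\kappa=1$ if $\nu_0\ge4$. Put
\[
\alpha=\frac r2,\quad b=\frac i2,\quad z=\frac ir,\quad \omega=\frac1{1+z},\quad
u=\frac1{1+\kappa z},\quad x=\omega u^2,\quad
q=\frac{1-x}{1-\omega}=1+\kappa u(1+u).
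\]
We have $a_{k,i}\ge\{1+i/(k+1/2)\}^2\ge u^{-2}$. Multiplying the density of $B$ at $y$
by $\omega/y$ gives the $\mathrm{Beta}(\alpha,b)$ density $p(y)$. Therefore
\[
\beta_{k,i}\le\int_0^x\Bigl(1-\frac yx\Bigr)p(y)\,dy
=xp(x)\int_0^1(1-s)s^{\alpha-1}\Bigl(\frac{1-xs}{1-x}\Bigr)^{b-1}ds .
\]
For $0<s\le1$ we have $1\le(1-xs)/(1-x)\le s^{-x/(1-x)}$. So the last integral is at
most $1/\alpha'^2$, where
\[
\alpha'=\alpha-\frac{bx}{1-x}=\frac{\alpha(1-u^2)}{1-x}>0 .
\]
The remainder in Stirling's formula for $\log\Gamma$ is positive and decreasing, which
gives
\[
\frac{\Gamma(\alpha+b)}{\Gamma(\alpha)\Gamma(b)}
\le\sqrt{\frac{b\omega}{2\pi}}\;\omega^{-\alpha}(1-\omega)^{-b},
\qquad\text{so}\qquad
xp(x)\le\sqrt{\frac{b\omega}{2\pi}}\;\frac{u^rq^b}{1-x}.
\]
Using $1-x=qz\omega$, $1-u^2=\kappa zu(1+u)$ and $\omega\le u$, we obtain
\begin{equation}\label{eq:beta1}
\beta_{k,i}\le\frac{2}{\kappa^2r\sqrt{\pi i}}\;u^{r-1/2}q^{i/2}\,\frac{q}{(1+u)^2}.
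\end{equation}
The last factor is at most one.

\emph{Step 2: the cases $\kappa=2/5$ and $\kappa=4/5$.}
Let $\chi=\{\kappa(4-\kappa)\}^{-1/2}$, which equals $5/6$ or $5/8$. Since
$q=1-\kappa/4+\kappa(u+1/2)^2\ge(1+2u)/(2\chi)$, the derivative of $\log q$ in $u$ is
at most $2\chi\kappa$. Thus $\log q\le2\chi\kappa u$, and
\[
q^{i/2}\le e^{r\chi(1-u)}\le\{1-\chi(1-u)\}^{-r}.
\]
With $\eta=\kappa(1-\chi)$, inequality \eqref{eq:beta1} becomes
\[
\beta_{k,i}\le\frac{2}{\kappa^2r\sqrt{\pi i}}\,(1+i/r)^{1/2}(1+\eta i/r)^{-r}.
\]
The last two factors decrease in $r$. Taking $\kappa=2/5$ and evaluating them at $r=4$
gives $\beta_{k,i}\le C/(r_ki^4)$, and hence $\theta\le C/d$.

If $d\ge25$, take $\kappa=4/5$, so that $\eta=0.3$, and evaluate them at $r=22$. Let
$p_i=(1+0.3i/22)^{-22}$. A decreasing series is at most its integral, and a unimodal
series is at most its integral plus its maximum. This gives $\sum p_i\le3.5$,
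$\sum ip_i\le14.1$ and $\sum i^2p_i\le106$. By Cauchy--Schwarz,
\[
(d-3)\theta\le1.77\sum_i\sqrt i\,\Bigl(1+\frac i{22}\Bigr)^{3/2}p_i
\le1.77\Bigl\{\sum_ii\Bigl(1+\frac i{22}\Bigr)p_i
\sum_i\Bigl(1+\frac i{22}\Bigr)^2p_i\Bigr\}^{1/2}.
\]
The right-hand side is at most $1.77\sqrt{19\times5.1}<18$.

\emph{Step 3: the case $\kappa=1$.}
Now $u=\omega=r/(r+i)$ and $q=1+\omega+\omega^2$. For fixed $i$, the quantity
$\omega^{r-1/2}q^{i/2+1}/(1+\omega)^2$ decreases in $r$. To see this, note that $\omega$
increases in $r$, that $\omega^{-1/2}q/(1+\omega)^2$ decreases in $\omega$, and that
\[
\frac1i\log(\omega^rq^{i/2})=\frac{\omega\log\omega}{1-\omega}+\frac12\log q
\]
has derivative in $\omega$ equal to
\[
\frac{\log\omega+1-\omega}{(1-\omega)^2}+\frac{1+2\omega}{2q}
\le-\frac12-\frac{1-\omega}3+\frac12+\frac{1-\omega}6\le0 .
\]
For $d\ge10$ we may therefore evaluate this quantity at $r=7$. With $\omega=7/(7+i)$,
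this yields
\[
(d-3)\theta\le\frac2{\sqrt\pi}\sum_{i\ge1}t_i,\qquad
t_i=\sqrt i\;\frac{15+i}{14}\;\frac{\omega^{13/2}q^{i/2+1}}{(1+\omega)^2}.
\]
Rounded upward, $t_1,\dots,t_{14}$ are
\[
.59,\ .61,\ .54,\ .46,\ .38,\ .32,\ .26,\ .21,\ .17,\ .14,\ .12,\ .10,\ .08,\ .07,
\]
with sum $4.05$. For $i\ge15$, use $\sqrt{i\omega}\le\sqrt7$,
$\omega(15+i)/14\le15/22$ and $q^{i/2}\le e^{i(q-1)/2}\le e^{7/2}$. Then
\[
\sum_{i\ge15}t_i\le\frac{15\sqrt7\,e^{7/2}}{22}
\int_{14}^\infty\Bigl(\frac7{7+y}\Bigr)^5dy<1.3 .
\]
Hence $(d-3)\theta\le2\times5.35/\sqrt\pi<7$.
\end{proof}

By \eqref{eq:J}, \eqref{eq:U} and \eqref{eq:gains},
\begin{equation}\label{eq:mult}
0\le\gamma_h(k)-\Delta_h(k)\le\E[U_h(k+1,\Delta_h(k))\mid\F_{h,k}]
\le\Delta_h(k)\sum_{i\ge1}\beta_{k,i}\le\frac{C\Delta_h(k)}{r_k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:normal}}

Let $n<N_0$. For $1\le j\le n$, put $s=n-j$, $h=A_{s+1}$ and $k=n_h(s)$. Let $E_j$ be
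the event that $s$ is a renewal time and $k+j<N_h$. It is determined by $\G_s$ and
$A_{s+1}$.

If $n$ is a renewal time, then $D_n=0$. Otherwise let $s=n-j$ be the last renewal time
before $n$. By Lemma~\ref{lem:runs}, $E_j$ occurs and
$D_n=U_h(k+j,\gamma_h(k))\le U_h(k+j,\Delta_h(k))$. In all cases,
\[
D_n\le\sum_{j=1}^n\mathbf 1_{E_j}\,U_h(k+j,\Delta_h(k)),
\]
where $h$ and $k$ depend on $j$. Bound each summand in \eqref{eq:U} by its positive
part, condition on $\G_s$ and $A_{s+1}$, and apply \eqref{eq:gains}. Since $a_{k,i}$
increases in $i$,
\begin{equation}\label{eq:split}
\E D_n\le\sum_{j=1}^n\E\Bigl[\mathbf 1_{E_j}\,\frac{\Delta_h(k)}{a_{k,j}}
\sum_{i\ge j}\beta_{k,i}\Bigr].
\end{equation}

On $E_j$, whichever strata are sampled after time $s$, the count of stratum $h$ stays
in $[k,k+j]$ up to time $n$. Lemma~\ref{lem:runs} and the second part of
\eqref{eq:gains} give
\[
\lambda_n=\min_{s\le t\le n}\Gamma_t\ge\min_{0\le i\le j}\Delta_h(k+i)
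\ge\frac{\Delta_h(k)}{(1+j/r_k)\,a_{k,j}}\qquad\text{on }E_j .
\]
Insert this in \eqref{eq:split} and use $r_k\ge d-3$:
\[
\E D_n\le\E\lambda_n\sum_{j\ge1}\Bigl(1+\frac j{d-3}\Bigr)
\sum_{i\ge j}\sup_{k\ge m_0}\beta_{k,i}=\theta\,\E\lambda_n .
\]

Finally, let $\ell=\lceil\theta\rceil$. If $n+\ell\ge N_0$, then
$R(n+\ell)=0\le L(n)$. Otherwise, since $\lambda_t$ is nonincreasing,
\[
R(n+\ell)=L(n)-\sum_{t=n}^{n+\ell-1}\E\lambda_t+\E D_{n+\ell}
\le L(n)-(\ell-\theta)\,\E\lambda_{n+\ell}\le L(n).
\]
Proposition~\ref{prop:cert} and Lemma~\ref{lem:beta} complete the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:third} and~\ref{cor:freq}}

\begin{proof}[Proof of Corollary~\ref{cor:third}]
Let $V_+$ and $V_-$ be the maximum and minimum of $W_h^2v_h(k)$ over $h$ and $k$. Both
$\sigma_h^2$ and $\sigma_h^{-2}$ are square integrable, and
$1/v_h(k)\le\E[\sigma_h^{-2}\mid\F_{h,k}]$. Doob's inequality bounds $\E V_+^2$ and
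$\E V_-^{-2}$ independently of $N$. H\"older's inequality then bounds
$\E[V_+^{3/2}V_-^{-1/2}]$.

By time $s\ge1$, some stratum has been selected at least $s/H$ times. At its last
selection its count was at least $1+s/H$. Lemma~\ref{lem:runs} and \eqref{eq:mult}
give $\lambda_s\le CV_+(1+s/H)^{-2}$, which also holds for $s=0$.

On $E_j$ we have $V_-/(2k^2)\le\Delta_h(k)\le\lambda_s$ and $r_k\ge k/2$. Hence
$\Delta_h(k)/r_k\le C\lambda_s^{3/2}V_-^{-1/2}$. Now \eqref{eq:split} and
Lemma~\ref{lem:beta} yield
\[
\E D_n\le CH^3\,\E[V_+^{3/2}V_-^{-1/2}]\sum_{j=1}^n\frac1{j^3(n-j+1)^3}
\le\frac K{n^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:freq}]
The multipliers increase with $N_h$, because more stopping times become available.
Their limits thus exist and satisfy \eqref{eq:mult}. Along each stream the indices are
positive, and $\gamma_h(k)\sim W_h^2\sigma_h^2/k^2$ almost surely by the strong law. A
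stratum sampled only finitely often would eventually have a larger index than every
stratum sampled infinitely often. So all counts diverge.

Compare the indices of $h$ and $g$ at the last selection of $h$ before time $t$. This
gives $\limsup_tn_h(t)/n_g(t)\le W_h\sigma_h/(W_g\sigma_g)$ for every pair, so the
proportions converge as claimed. \citet[Appendix~C]{MPK} prove that under any adaptive
allocation with $n_h(t)/t\to p_h>0$ almost surely, the stratified mean is
asymptotically normal with variance $\sum_hW_h^2\sigma_h^2/p_h$. This gives the stated
limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

Let $k<N_h$. By exchangeability,
$\rho_h(k)=\{(N_h-k)/N\}\Cov(W_h\bar Y_h,Y_{h,k+1}\mid\F_{h,k})$. The gain
$\Delta_h(k)$ is the conditional variance of $\E[W_h\bar Y_h\mid\F_{h,k+1}]$, and a label
has conditional variance at most $1/4$. Cauchy--Schwarz therefore gives
\[
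\Delta_h(k)\ge4\rho_h(k)^2/W_h^2 .
\]
Also $U_h(k,\lambda)\le\rho_h(k)\le W_h^2/4$.

Put $W=\Wm$ and $x_t=\E D_t=R(t)-L(t)$. By \eqref{eq:risk} and Jensen's inequality,
$R(t)-R(t+1)\ge4x_t^2/W^2$ for $t<N_0$. Thus
\begin{equation}\label{eq:rec}
x_{t+1}\le x_t-4x_t^2/W^2+\E\lambda_t .
\end{equation}

Simple random sampling from all unseen units is a design, so
$L(s)\le R^\star(s)\le1/(4s)$. For $1\le t<N_0$ and $s=\lceil t/2\rceil$ we get
\[
\E\lambda_t\le\frac{L(s)-L(t+1)}{t+1-s}\le\frac1{4s(t+1-s)}\le\frac1{t(t+1)} .
\]

We prove $x_t\le W/t$ by induction. For $t\le4/W$ it follows from $x_t\le W^2/4$. If
$t+1>4/W$, set $b=4/\{W(t+1)\}<1$. Since $4x^2/W^2\ge bx-(t+1)^{-2}$ for all $x$,
inequality \eqref{eq:rec} gives
\[
x_{t+1}\le(1-b)\frac Wt+\frac2{t(t+1)}=\frac Wt-\frac2{t(t+1)}\le\frac W{t+1}.
\]
Since $R(n)-R^\star(n)\le x_n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:dirichlet}}

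\emph{Step 1: the gains.}
Fix a stratum with count $k$, and write $j=M_h+k$ and $w=(N_h+M_h)/N\le2W_h$. The next
label $Y$ is drawn from the normalized sum of the base measure and point masses at the
observed labels. Let $m$ be its mean and $Q/j$ its variance, and put $X=Q/(j+1)$. The
hypotheses give $j\ge1$ and initially $Q\ge1/4$.

Observing $Y$ increases $Q$ by $I=j(Y-m)^2/(j+1)\in[0,1]$, whose conditional mean is
$X$. So $X$ is a martingale, with increment $(I-X)/(j+2)$ of conditional variance at
most $X/(j+2)^2$. The posterior mean of $W_h\bar Y_h$ changes by $w(Y-m)/(j+1)$. Hence
\[
\Delta_h(k)=\frac{w^2X}{j(j+1)}\le\frac{w^2}{4(j+1)^2}.
\]
All later gains obey the same upper bound, so
$\gamma_h(k)\le w^2/\{4(j+1)^2\}\le W_h^2/(k+1)^2$. By time $n$ some stratum has been
selected at least $W_hn$ times. Applying Lemma~\ref{lem:runs} at its last selection
gives
\begin{equation}\label{eq:price}
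\lambda_n\le n^{-2}.
\end{equation}

\emph{Step 2: the remainder within a run.}
For a run that starts with index $\lambda$, define the fixed scale
$\zeta=(w^2/\lambda)^{1/3}$ and the running state
\[
y=\frac{\zeta^{3/2}\sqrt X-j-1}{\zeta}.
\]
At the start, $\Delta_h(k)\le\lambda\le w^2/\{4(j+1)^2\}$. This gives $y\le0$,
$\zeta\ge2$ and $\zeta^3\le j(j+1)^2/Q\le16j^3$. In particular, $j\ge\zeta/3$ throughout
the run.

Let $X_*$ be the value of $X$ at count $N_h$. In the rest of this step, expectations
are conditional on the present state. Because $X$ is a martingale, it may be replaced
by $X_*$ in every term of \eqref{eq:U}. Maximizing pathwise gives
\[
U_h(k,\lambda)\le\E\sup_{j'\ge j}
\Bigl\{w^2X_*\Bigl(\frac1j-\frac1{j'}\Bigr)-\lambda(j'-j)\Bigr\}
=\frac\lambda j\,\E\bigl(\zeta^{3/2}\sqrt{X_*}-j\bigr)_+^2 .
\]
Moreover, $\E(\sqrt{X_*}-\sqrt X)^2\le\Var(X_*)/X\le1/j$. Hence
\begin{equation}\label{eq:Udir}
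U_h(k,\lambda)\le\frac{3\lambda}j\Bigl(\zeta^2y_+^2+1+\frac{\zeta^3}j\Bigr)
\le9\lambda\zeta\,(y_+^2+4).
\end{equation}

\emph{Step 3: drift.}
By concavity of the square root, one observation changes $y$ to
$y'\le y+(\xi-1)/\zeta$, where
\[
\xi=\frac{\zeta^{3/2}(I-X)}{2\sqrt X\,(j+2)} .
\]
Conditionally, $\E\xi=0$ and $\E(\xi-1)^2\le9\zeta/4+1\le3\zeta$. Also $\xi\le2\zeta$,
because $X(j+2)^2\ge Qj\ge\zeta/12$.

Let $f(y)=e^{y_+/5}-1-y_+/5$. This function is nondecreasing and continuously
differentiable, with $f''(y)\le e^{y_+/5}/25$ for $y\ne0$. Taylor's formula gives,
conditionally,
\[
\E f(y')\le f(y)-\frac{e^{y_+/5}-1}{5\zeta}+\frac{3e^{2/5}e^{y_+/5}}{50\zeta}
\le f(y)-\frac{f(y)-1}{10\zeta}.
\]

\emph{Step 4: summing over scales.}
Let $y_t$ and $\zeta_t$ refer to the run containing step $t+1$. For
$T\in\{2,4,8,\dots\}$, put $F_t=f(y_t)\mathbf 1\{T\le\zeta_t<2T\}$. Then $F_t=0$ at
renewal times, so Step~3 implies
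\[
\E F_{t+1}\le\Bigl(1-\frac1{20T}\Bigr)\E F_t+\frac1{10T}.
\]
Thus $\E F_t\le2$ for all $t<N_0$. Now use \eqref{eq:Udir}, the inequality
$y_+^2\le50f(y)$, the identity $\lambda\zeta=w^2/\zeta^2$ and \eqref{eq:price}:
\[
\E D_n\le C\sum_T\min\Bigl\{\frac T{n^2},\frac{\Wm^2}{T^2}\Bigr\}
\le C\,\Wm^{2/3}n^{-4/3}.
\]
The last sum is geometric on each side of $T=(\Wm n)^{2/3}$. This proves the bound.
For a Beta prior, the initial value of $Q$ is $a_hb_h/(a_h+b_h)\ge1/4$, as required.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).}
Take $N_1=m_0+1$, $N_2=m_0+2$ and pilot data with $\Delta_1(m_0)>\Delta_2(m_0)$. A
design optimal at budget $1$ starts in stratum 1. Its expected gain over two steps is
then $\Delta_1(m_0)+\Delta_2(m_0)$. Starting in stratum 2 achieves
$\Delta_2(m_0)+\E\max\{\Delta_1(m_0),\Delta_2(m_0+1)\}$. This is strictly larger,
because $\Delta_2(m_0+1)$ is unbounded.

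\emph{A common step for (b) and (c).}
Suppose that $H/2$ \emph{high} strata have initial index $\gamma$ and $H/2$ \emph{low}
strata have initial index $(1-\varepsilon)\gamma$. By Theorem~\ref{thm:normal},
$R(n)\le L(H/2)=\rho_0-\gamma H/2$. For another design, let $S_t$ count its selections
of low strata in the first $t$ steps. By \eqref{eq:identity}, its risk at budget $t$ is
at least $\rho_0-\gamma t+\varepsilon\gamma\,\E S_t$. Reaching $R(n)$ therefore requires
$t\ge H/2$, and then
\begin{equation}\label{eq:need}
t\ge n-1+\varepsilon\,\E S_{H/2}.
\end{equation}

\emph{Part (b).}
TS--Neyman draws independent variables $\widetilde\sigma_h^2$ from the current
posteriors. It selects the available stratum maximizing
$N_h^2\widetilde\sigma_h^2/\{n_h(n_h+1)\}$. Give the high strata a common value of
$Q_h(m_0)$, and give the low strata $1-1/d$ times that value. Then $\varepsilon=1/d$ by
\eqref{eq:divisor}.

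Choose $x$ with $\Prob(\sigma_h^2>x)=1/H$ in high strata. A change of variables in the
$\chi^2_{d-1}$ density shows that in low strata
\[
\frac1H\ge\Prob(\sigma_h^2>x)\ge\frac{(1-1/d)^{(d-1)/2}}H\ge\frac{e^{-1/2}}H .
\]
At any time $t<H/4$, at least $H/4$ low strata have not been selected. If one of them
draws above $x$, and every stratum outside this group draws at most $x$, then a low
stratum is selected. Given $\G_t$, the draws have the same joint law as the true
variances. So this event has conditional probability at least
\[
\bigl\{1-\exp(-e^{-1/2}/4)\bigr\}\,
\Prob\bigl(\max_h\sigma_h^2\le x\bigm|\G_t\bigr).
\]
Its unconditional probability is at least $0.14\,(1-1/H)^H\ge0.04$. Hence
$\E S_{H/2}\ge H/100$, and \eqref{eq:need} proves (b).

\emph{Part (c).}
Give the high strata two unseen units each and a common gain $\Delta$. Their next gain
is unbounded, so their index $\gamma$ exceeds $\Delta$. The ratio $\gamma/\Delta$ depends
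only on $(\nu_0,m_0)$. Give the low strata one unseen unit each and gain
$(\Delta+\gamma)/2$, which is also their index. The greedy rule selects all low strata
first. Thus $S_{H/2}=H/2$, and \eqref{eq:need} proves (c) with
$c=(1-\Delta/\gamma)/4$.

\emph{Part (d).}
Take $m_0=0$ and $N_h=12k$. Give each unit an independent \emph{core value}. It is a
fair bit in strata $1,\dots,H-1$, and a fair bit divided by $\sqrt3$ in stratum $H$.
Give the first $H-1$ strata threshold $2k$ and the last stratum threshold $k$.

Attach to each unit its position and one share of its stratum's vector of core values,
using the scheme of \citet{Shamir}. Fewer shares than the threshold are independent of
that vector, while a number equal to the threshold determines it. Encode position and
share injectively by a number $e$ in a finite subset of $[0,1]$. Let the label be
$(1-\delta)\times\text{core}+\delta e$, and permute each stratum at random. Then
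Assumption~\ref{ass:basic} holds.

For small $\delta>0$ a label reveals both of its parts. All risks then differ by
$O(\delta)$, uniformly over designs, from the risks for estimating the mean core value.
We compute the latter in units of $1/(4N^2)$.

In one of the first $H-1$ strata, $i$ observations reduce the posterior variance by $i$
if $i<2k$, and by $12k$ otherwise. In stratum $H$ the reduction is $i/3$ if $i<k$, and
$4k$ otherwise. Define the \emph{shortfall} of a stratum as $6i$ minus its reduction.
It is nonnegative, and at a given budget the risk is a constant plus the expected total
shortfall.

At $n_2=(2H-2)k$ the total shortfall can be zero. At $n_1=(2H-3)k$ it can be $2k$. Now
consider any path of any design.
\begin{itemize}
\item If stratum $H$ has at least $k$ observations at time $n_1$, the shortfall is at
least $2k$ at both budgets.
\item Otherwise, at most $H-2$ strata have reached their thresholds at time $n_1$.
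Beyond the $2k$ observations needed for each of them, at least $k$ observations remain,
and each adds at least $5$ to the shortfall.
\end{itemize}
The two shortfalls thus always sum to at least $4k$, while the two optimal values sum
to at most $2k$. At one of the budgets the excess risk is therefore at least
\[
\frac k{4N^2}=\frac1{576kH^2}\ge\frac1{1152Hn},
\]
where we used $n\ge Hk/2$. Taking $\delta$ small enough proves (d). \qed

\end{document}
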